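\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
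\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Node-Wise Sensitivity Bounds for Long-Range Propagation\\ in Hamiltonian Deep Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian message passing is meant to keep a deep graph network sensitive to the past of each node. The main guarantee for port-Hamiltonian Deep Graph Networks, due to Heilig et al., asserts that without driving forces the Jacobian of a node state with respect to any earlier state of the same node has norm at least $1$. We show that this Jacobian can be exactly zero, and we find the optimal bounds that hold instead. Our main result is that, on a graph with $n$ nodes, its mean square over pairs of layers is at least $1/n$, for all weights, inputs and depths. The constant is attained on every connected graph. We also find the optimal bound at a fixed pair of times, and prove that the norm exceeds $1-\delta$ for a depth-independent fraction of pairs. For the continuous network with $\tanh$ activation and shared weights, the constant $1$ holds as a limit superior at almost every input. This extends to distinct nodes: for almost all weights and inputs on a connected graph, the two-way sensitivity between any two nodes, however distant, does not vanish with depth.
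\end{abstract}

\section{Introduction}
Viewing a neural network as a differential equation lets one control its gradients through the structure of the flow \citep{haber}. For Hamiltonian flows, \citet{galimberti} proved that the Jacobian of the whole state with respect to an earlier whole state has norm at least $1$. In a Deep Graph Network (DGN), however, the quantities of interest are the blocks of this Jacobian that belong to single nodes or pairs of nodes \citep{digiovanni}. A large matrix may well have small blocks.

\citet{heilig} introduced the port-Hamiltonian Deep Graph Network (PH-DGN). Their central result (Theorem~2.3 there, and Theorem~A.2 in discrete time) states that, without driving forces, the backward sensitivity matrix (BSM) of every node $u$ satisfies
\begin{equation}\label{eq:claim}
\left\|\frac{\partial \bx_u(T)}{\partial \bx_u(T-t)}\right\|\ge 1\qquad\text{for all }t\in[0,T].
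\end{equation}
For distinct nodes they give upper bounds only. Inequality \eqref{eq:claim} is false as stated: two adjacent nodes can exchange their perturbations completely, and the BSM is then zero. This leaves open whether a Hamiltonian bias gives any depth-independent guarantee to an individual node.

In this paper we prove that it does. The sensitivities between all pairs of times form a kernel whose rank is at most the dimension of the state, and whose diagonal is the identity. Such a kernel cannot be small everywhere off the diagonal. Symplecticity makes its forward and backward halves equally large, so the half computed by backpropagation cannot be small. The argument applies to the nonlinear network along any trajectory.

Our contributions are the following. (i) We disprove \eqref{eq:claim} in continuous and discrete time, and find the optimal bound for the flow at fixed times (Theorem~\ref{th:point}). (ii) We prove that the mean square of the BSM over pairs of layers is at least $1/n$ at every depth, and that this is optimal on every connected graph (Theorem~\ref{th:mean}). (iii) We recover the constant in \eqref{eq:claim} up to $\delta$ for a depth-independent fraction of pairs (Theorem~\ref{th:tail}), and exactly as a limit superior for almost every input (Theorem~\ref{th:rec}). (iv) We go beyond a single node and prove non-vanishing sensitivity between nodes at arbitrary distance (Theorems~\ref{th:rec} and~\ref{th:cross}).

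\section{Node-Wise Sensitivity of Conservative PH-DGN}\label{sec:main}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes. Node $u$ has state $\bx_u=(\bp_u,\bq_u)\in\R^d$ with $d$ even. The global state is $\by=(\bx_u)_{u\in\mathcal V}\in\R^{nd}$, and $\bP_u$ is the matrix with $\bP_u\by=\bx_u$. By the \emph{input} we mean $\by(0)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

\paragraph{Conservative message passing.}
The conservative PH-DGN of \citet{heilig} is the system
\begin{equation}\label{eq:ode}
\dot\by=\cJ\nabla H(\by),\qquad
H(\by)=\sum_{u\in\mathcal V}\mathbf 1^\top\tilde\sigma\big(\bW\bx_u+\Phi_{\mathcal G}(\{\bx_v\}_{v\in\mathcal N_u})+\bb\big).
\end{equation}
Here $\cJ=\bI_n\otimes\bJ$ with $\bJ(\bp,\bq)=(-\bq,\bp)$, the function $\tilde\sigma$ is an antiderivative of a non-decreasing activation $\sigma$, and $\Phi_{\mathcal G}$ is a neighborhood aggregation. We assume that $H$ is $C^2$ and that the solution exists on $[0,T]$. The weights, including those in $\Phi_{\mathcal G}$, may be piecewise constant in time. They are \emph{shared} if they are constant.

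The aggregation is \emph{linear} if it equals $\sum_v A_{uv}\bV\bx_v$, where $\bA$ is a real symmetric matrix of edge and self-loop weights. The two aggregations used by \citet{heilig} are linear: the sum aggregation, where $\bA$ is the adjacency matrix, and the GCN aggregation, where it is the normalized adjacency matrix with self-loops. For a linear aggregation,
\begin{equation}\label{eq:K}
H(\by)=\mathbf 1^\top\tilde\sigma(\mathbf z),\quad
\nabla^2H=\bK^\top\diag(\sigma'(\mathbf z))\bK,\quad
\mathbf z=\bK\by+\mathbf 1\otimes\bb,\quad
\bK=\bI\otimes\bW+\bA\otimes\bV .
\end{equation}

For $s\le t$ let $\Psi(t,s)=\partial\by(t)/\partial\by(s)$ and $\Psi(s,t)=\Psi(t,s)^{-1}$. We study the blocks
\[
\Psi_{vu}(t,s)=\bP_v\Psi(t,s)\bP_u^\top=\frac{\partial\bx_v(t)}{\partial\bx_u(s)} .
\]
They have two basic properties. The chain rule gives, for all $s$ and $t$, the \emph{factorization}
\begin{equation}\label{eq:fac}
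\Psi_{vu}(t,s)=\bR_v(t)\,\bC_u(s),\qquad \bR_v(t)=\bP_v\Psi(t,0),\quad \bC_u(s)=\Psi(s,0)^{-1}\bP_u^\top .
\end{equation}
Hamiltonian flows are symplectic, that is, $\Psi^\top\cJ\Psi=\cJ$ \citep[Chapter~VI]{hairer}. Hence $\Psi^{-1}=\cJ^\top\Psi^\top\cJ$. Since $\cJ$ acts on each node separately, this gives the \emph{reciprocity}
\begin{equation}\label{eq:recip}
\Psi_{uv}(s,t)=\bJ^\top\,\Psi_{vu}(t,s)^\top\bJ .
\end{equation}
In particular, $\Psi_{uv}(s,t)$ and $\Psi_{vu}(t,s)$ have the same singular values.

\paragraph{The optimal bound at fixed times.}
The proof of \eqref{eq:claim} rests on Lemma~B.1 of \citet{heilig}, which applies the chain rule through the intermediate state of $u$ alone. The full chain rule is $\Psi_{uu}(t,s)=\sum_w\Psi_{uw}(t,\tau)\Psi_{wu}(\tau,s)$. Dropping the terms with $w\ne u$ amounts to holding the trajectories of all other nodes fixed, which is not the derivative of the network. The best bound at fixed times in terms of the Hessian is the following.

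\begin{theorem}\label{th:point}
Suppose that $0\preceq\nabla^2H\preceq Q\bI$ along the trajectory. For $0\le t\le\min\{T,\pi/Q\}$, at least $d/2$ singular values of the BSM are at least $\cos(Qt/2)$. In particular,
\[
\left\|\frac{\partial \bx_u(T)}{\partial \bx_u(T-t)}\right\|\ge\cos(Qt/2).
\]
Conversely, for every $Q>0$ and $0<t\le T$, some PH-DGN satisfying the hypothesis attains equality if $t\le\pi/Q$, and has BSM equal to zero if $t\ge\pi/Q$.
\end{theorem}

The lower bound is proved in Appendix~\ref{ap:point} and the converse in Section~\ref{sec:two}. By \eqref{eq:K}, for $\tanh$ and a linear aggregation one may take $Q=(\|\bW\|+\|\bA\|\|\bV\|)^2$, maximized over time.

\paragraph{Node sensitivity does not vanish with depth.}
A single pair of times thus carries no guarantee beyond the horizon $\pi/Q$. Our main result shows that the pairs cannot fail together. Let $\mu$ be any probability measure on $[0,T]$, and draw $s,t$ independently from $\mu$. By \eqref{eq:recip}, the singular values of $\Psi_{uu}(t,s)$ are those of the Jacobian of the later state with respect to the earlier one, whichever of $s,t$ is larger.

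\begin{theorem}\label{th:mean}
For every graph, all weights, every input, every node $u$ and every $\mu$,
\[
\E\,\|\Psi_{uu}(t,s)\|^2\ \ge\ \frac1d\,\E\,\|\Psi_{uu}(t,s)\|_F^2\ \ge\ \frac1n .
\]
In particular, for every $T>0$,
\begin{equation}\label{eq:mean}
\frac{2}{T^2}\int_0^T\!\!\int_0^t\left\|\frac{\partial\bx_u(t)}{\partial\bx_u(s)}\right\|^2\dd s\dd t\ \ge\ \frac1n .
\end{equation}
For every connected graph and every node $u$, some PH-DGN with $\tanh$ activation, a linear aggregation and shared weights attains equality in \eqref{eq:mean} whenever $T$ is a multiple of $2\pi$.
\end{theorem}

See Appendix~\ref{ap:mean} for the lower bound and Section~\ref{sec:tree} for equality. The bound does not involve the depth, the width, the activation or the size of the weights. Its Frobenius form controls the average of all $d$ squared singular values.

A mean square could be produced by a few very large values, becoming rarer as the depth grows. The next theorem excludes this: \eqref{eq:claim} nearly holds for a fixed fraction of the pairs.

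\begin{theorem}\label{th:tail}
There is an absolute constant $c>0$ such that, for every graph, all weights, every input, every node $u$, every $\mu$ and every $\delta\in(0,1)$,
\[
\PP\big(\|\Psi_{uu}(t,s)\|>1-\delta\big)\ \ge\ (c\,\delta)^{(n-1)d/2}.
\]
For every connected graph with $n\ge2$ and all $u,d,\delta$, some PH-DGN with time-dependent $\bA$ and $\bV$ makes this probability at most $4^{nd}\delta^{(n-2)d/2+1}$, with $\mu$ uniform on its time interval.
\end{theorem}

The lower bound is proved in Appendix~\ref{ap:tail} and the construction is in Section~\ref{sec:haar}. The exponent of $\delta$ is optimal for $d=2$, and optimal up to a factor $1+O(1/n)$ for every $d$.

\paragraph{Long-range propagation.}
For two nodes $u,v$, define the \emph{two-way sensitivity} and its mean square by
\[
\Gamma_{uv}(t,s)=\max\left\{\left\|\frac{\partial\bx_v(t)}{\partial\bx_u(s)}\right\|,\left\|\frac{\partial\bx_u(t)}{\partial\bx_v(s)}\right\|\right\},\qquad
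\mathcal M_{uv}(T)=\frac2{T^2}\int_0^T\!\!\int_0^t\Gamma_{uv}(t,s)^2\dd s\dd t .
\]
With shared weights we can dispense with averaging. Every level of sensitivity that the network reaches once is approached or exceeded at arbitrarily large depths.

\begin{theorem}\label{th:rec}
Let $\sigma=\tanh$, let the aggregation be linear, and fix any shared weights. For Lebesgue-almost every input and all nodes $u,v$, one of the following holds:
\begin{enumerate}
\item[(a)] $\Gamma_{uv}(t,0)$ is unbounded as $t\to\infty$;
\item[(b)] for every $\tau\ge0$ there are times $t_k\to\infty$ with $\Psi_{vu}(t_k,0)\to\Psi_{vu}(\tau,0)$.
\end{enumerate}
Consequently, for almost every input,
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\Gamma_{uv}(t,0)=\sup_{t\ge0}\Gamma_{uv}(t,0)
\qquad\text{and}\qquad
\limsup_{t\to\infty}\left\|\frac{\partial\bx_u(t)}{\partial\bx_u(0)}\right\|\ge1 .
\end{equation}
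\end{theorem}

The proof is in Appendix~\ref{ap:rec}. Recurrence of the state does not suffice for this, because the Jacobian need not return when the state does. We finally extend Theorem~\ref{th:mean} to pairs of nodes.

\begin{theorem}\label{th:cross}
For every graph, all weights, every input, all nodes $u,v$ and every lag $\tau\in[0,T]$,
\begin{equation}\label{eq:cross}
\mathcal M_{uv}(T)\ \ge\ \frac1n\left(\frac1T\int_0^{T-\tau}\frac1d\left\|\frac{\partial\bx_v(s+\tau)}{\partial\bx_u(s)}\right\|_*\dd s\right)^{2}.
\end{equation}
Suppose further that $\mathcal G$ is connected, $\sigma=\tanh$, the weights are shared, and the aggregation is the sum or the GCN aggregation.
\begin{enumerate}
\item[(i)] For almost all $(\bW,\bV,\bb)$, almost every input and all $u,v$,
\[
\limsup_{t\to\infty}\Gamma_{uv}(t,0)>0\qquad\text{and}\qquad\liminf_{T\to\infty}\mathcal M_{uv}(T)>0 .
\]
The same holds for almost all block-diagonal weights $\bW=\diag(\bW_p,\bW_q)$, $\bV=\diag(\bV_p,\bV_q)$.
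\item[(ii)] If $\bW$ and $\bV$ are block-diagonal with non-negative entries and positive diagonal entries, then $\liminf_{T\to\infty}\mathcal M_{uv}(T)>0$ for every bias, every input and all $u,v$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{ap:cross}. The case $u=v$, $\tau=0$ of \eqref{eq:cross} is \eqref{eq:mean}. The positive limits in (i) and (ii) depend on the graph, the weights and the input, and we claim no rate in the distance between $u$ and $v$.

\paragraph{Discrete layers and dissipative components.}
The lower bounds in Theorems~\ref{th:mean} and~\ref{th:tail} use only \eqref{eq:fac} and \eqref{eq:recip}. They hold unchanged for Symplectic Euler layers of any step size (Appendix~\ref{ap:disc}), and with an explicit discount under uniform friction (Appendix~\ref{ap:fric}).

\section{Exactly Solvable Networks}\label{sec:examples}
This section proves the converse statements of Section~\ref{sec:main}. All examples use $\sigma=\tanh$, $\bb=0$, a linear aggregation and the input $\by(0)=0$. This input is an equilibrium, at which $\nabla^2H=\bK^\top\bK$. We identify $\bx_u$ with $\bp_u+\ii\bq_u\in\CC^{d/2}$, so that $\bJ$ is multiplication by $\ii$.

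For shared weights $\bW=\alpha\bI$ and $\bV=\beta\bI$, the block $\Psi_{vu}(t,s)$ is multiplication by the complex number
\begin{equation}\label{eq:walk}
\psi_{vu}(t-s),\qquad\text{where}\quad \psi_{vu}(t)=\big[e^{\ii t(\alpha\bI+\beta\bA)^2}\big]_{vu}.
\end{equation}
Thus $\psi_{uu}(t)=\sum_jm_je^{\ii t(\alpha+\beta\lambda_j)^2}$, where $\sum_j m_j\delta_{\lambda_j}$ is the spectral measure of $\bA$ at $u$.

\subsection{Two Nodes}\label{sec:two}
\textbf{Setup.} Take a single edge with the sum aggregation, and $\alpha=\beta=\sqrt\omega/2$ for some $\omega>0$. Then $0\preceq\nabla^2H\preceq\omega\bI$ everywhere.

\smallskip\noindent\textbf{Results.} The eigenvalues of $\bA$ are $\pm1$, each of mass $1/2$ at $u$. Hence
\[
\psi_{uu}(t)=\tfrac12(1+e^{\ii\omega t}),\qquad |\psi_{uu}(t)|=|\cos(\omega t/2)| .
\]
The choice $\omega=\min\{Q,\pi/t\}$ proves the converse in Theorem~\ref{th:point}. At $\omega t=\pi$ the BSM is zero, so \eqref{eq:claim} fails in every norm. By continuity it fails on an open set of weights and inputs.

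The discrete claim fails as well. Take $\omega=1$ and step size $\epsilon=1$ in the scheme \eqref{eq:euler}. The Jacobian of one layer fixes perturbations that are opposite at the two nodes. On perturbations that are equal at the two nodes it acts by $(\bp,\bq)\mapsto(\bp-\bq,\bp)$, whose cube is $-\bI$. Therefore $\partial\bx_u^{(3)}/\partial\bx_u^{(0)}=\frac12(\bI-\bI)=0$.

With time-dependent weights, both times in \eqref{eq:mean} must vary. If we run this network for time $\pi/\omega$ and then set the weights to zero, $\Psi_{uu}(t,0)=0$ for all $t\ge\pi/\omega$. The opposite order gives $\Psi_{uu}(T,s)=0$ for all $s\le T-\pi/\omega$.

\subsection{Spanning Trees and Paths}\label{sec:tree}
\textbf{Setup.} Let $\mathcal G$ be connected. By Lemma~\ref{lem:tree}, there is a symmetric $\bA$, supported on a spanning tree and the diagonal, whose spectral measure at $u$ is uniform on $\{\sqrt1,\dots,\sqrt n\}$. Take $\alpha=0$ and $\beta=1$.

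\smallskip\noindent\textbf{Results.} We get $\psi_{uu}(t)=\frac1n\sum_{j=1}^ne^{\ii jt}$. If $T$ is a multiple of $2\pi$, the mean of $|\psi_{uu}(t-s)|^2$ over $[0,T]^2$ is exactly $1/n$. This is the equality statement in Theorem~\ref{th:mean}.

Edge weights are not needed for the order $1/n$. Take the sum aggregation on a path with $n\ge2$ nodes, an endpoint $u$, and $\alpha=2$, $\beta=1$. Then $\lambda_j=2\cos\frac{j\pi}{n+1}$ and $m_j=\frac2{n+1}\sin^2\frac{j\pi}{n+1}$. The frequencies $(2+\lambda_j)^2$ are distinct, so the left side of \eqref{eq:mean} tends to $\sum_jm_j^2=\frac{3}{2(n+1)}$ as $T\to\infty$.

\subsection{Time-Dependent Weights}\label{sec:haar}
\textbf{Setup.} Let $\mathcal G$ be connected with $n\ge2$, and put $r=d/2$, $N=nr$. Take $\bW=0$, $\bA=aa^\top$ and $\bV=\diag(gg^\top,gg^\top)$. Here $g\in\R^r$ is a unit vector, and $a\in\R^n$ is a unit vector supported on one node or on the endpoints of one edge. Then $\bK$ is the orthogonal projection of $\CC^N$ onto the line through $a\otimes g$. Running the network for time $\tau$ applies $e^{\ii\tau\bK}$, and time $2\pi-\tau$ applies its inverse.

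Call two distinct coordinate vectors $e,e'$ of $\CC^N$ \emph{linked} if they belong to the same node, or to the same channel of adjacent nodes. For such a pair, $a\otimes g$ can be any of $e$, $e'$ and $(e+e')/\sqrt2$. By the Euler angle decomposition, these three choices generate all unitaries on the span of $e,e'$. The links form a connected graph, so conjugation by transpositions gives all unitaries on any two coordinates. By Givens elimination, every element of $U(N)$ is the Jacobian of a network with finitely many pieces.

\smallskip\noindent\textbf{Results.} Given $\bU_1,\dots,\bU_M\in U(N)$, let $\Psi(t,0)$ pass through these matrices and pause at each, with $\bV=0$, for the same length of time. As the pauses grow, the probability in Theorem~\ref{th:tail} tends to
\[
M^{-2}\,\#\{(i,j):\|(\bU_i\bU_j^{-1})_{uu}\|>1-\delta\}.
\]
For independent Haar matrices $\bU_i$, Lemma~\ref{lem:haar} bounds the mean of this quantity by $1/M+\frac18\,4^{nd}\delta^{(n-2)d/2+1}$. Choosing $M$ large, an outcome no larger than the mean, and long pauses proves the converse in Theorem~\ref{th:tail}.

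\section{Related works}
\textbf{DGNs based on differential equations.}
The architecture and the node-wise question are due to \citet{heilig}, following earlier non-dissipative DGNs such as that of \citet{adgn}. The use of symplecticity against vanishing gradients is due to \citet{galimberti}, whose bound on the full Jacobian is unaffected by our counterexample. In mechanics, \citet{maruskin} showed that the $2\times2$ subdeterminants in a symplectic block column sum to one, and \citet{abbondandolo} bounded the volume of the shadows of a linear symplectic ball. These results constrain an entire block row or column. Ours concern one prescribed block.

\smallskip\noindent\textbf{Long-range propagation on DGNs.}
\citet{digiovanni} study over-squashing through upper bounds on sensitivity, and \citet{arroyo} connect it to vanishing gradients. Unitary and Schr\"odinger propagation are studied by \citet{kiani} and \citet{nagar}. \citet{ceni} obtain lower bounds from the exact Jacobian of a linear recurrence. \citet{shi} state a distance-independent lower bound, with one factor per layer, for a linear update with global mixing. Those bounds are explicit in the parameters. To our knowledge, no depth-independent lower bound on an individual block had been established for nonlinear Hamiltonian message passing.

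\smallskip\noindent\textbf{Origins of the tools.}
The proof of Theorem~\ref{th:point} adapts the angle argument behind the quantum speed limit of \citet{mandelstam}. Lemma~\ref{lem:rank} is a form of the classical trace--rank inequality behind the bound of \citet{welch}; see \citet{alon} for the principle that a perturbed identity matrix has high rank. For linear quantum walks such as \eqref{eq:walk}, the long-time bound $\sum_jm_j^2\ge1/n$ is a familiar property of the average mixing matrix \citep{godsil}. Theorem~\ref{th:mean} keeps this constant at finite times and without linearity, unitarity or time invariance. Theorem~\ref{th:tail} uses the polytope approximation theorem of \citet{nnr} and a dimension count in the style of the Singleton bound. Lemma~\ref{lem:tree} is a version of a theorem of \citet{duarte}.

\section{Conclusions}
A conservative PH-DGN can lose all sensitivity of a node to its own state at a given earlier layer. It cannot do so across pairs of layers: the mean square is at least $1/n$ at every depth, and this is optimal. For the $\tanh$ flow with shared weights and almost every input, sensitivity that is lost comes back, both at a node and between distant nodes. Three questions remain open. We have no explicit rates for the waiting times in Theorem~\ref{th:rec} or for the dependence on distance in Theorem~\ref{th:cross}. The two exponents in Theorem~\ref{th:tail} differ by $d/2-1$. Learned, state-dependent driving forces are not covered.

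\begin{thebibliography}{99}
\bibitem[Abbondandolo and Matveyev(2013)]{abbondandolo} A.~Abbondandolo and R.~Matveyev. How large is the shadow of a symplectic ball? \emph{J. Topol. Anal.} 5, 2013.
\bibitem[Alon(2009)]{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem[Arroyo et~al.(2025)]{arroyo} \'A.~Arroyo et al. On vanishing gradients, over-smoothing, and over-squashing in GNNs: bridging recurrent and graph learning. arXiv:2502.10818, 2025.
\bibitem[Ceni et~al.(2025)]{ceni} A.~Ceni et al. Message-passing state-space models: improving graph learning with modern sequence modeling. arXiv:2505.18728, 2025.
\bibitem[Di~Giovanni et~al.(2023)]{digiovanni} F.~Di~Giovanni et al. On over-squashing in message passing neural networks: the impact of width, depth, and topology. \emph{ICML}, 2023.
\bibitem[Duarte(1989)]{duarte} A.~L. Duarte. Construction of acyclic matrices from spectral data. \emph{Linear Algebra Appl.} 113, 1989.
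\bibitem[Galimberti et~al.(2023)]{galimberti} C.~L. Galimberti, L.~Furieri, L.~Xu and G.~Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. \emph{IEEE Trans. Automat. Control} 68, 2023. arXiv:2105.13205.
\bibitem[Godsil(2013)]{godsil} C.~Godsil. Average mixing of continuous quantum walks. \emph{J. Combin. Theory Ser. A} 120, 2013.
\bibitem[Gravina et~al.(2023)]{adgn} A.~Gravina, D.~Bacciu and C.~Gallicchio. Anti-symmetric DGN: a stable architecture for deep graph networks. \emph{ICLR}, 2023.
\bibitem[Haber and Ruthotto(2017)]{haber} E.~Haber and L.~Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems} 34, 2017.
\bibitem[Hairer et~al.(2006)]{hairer} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.
\bibitem[Heilig et~al.(2025)]{heilig} S.~Heilig, A.~Gravina, A.~Trenta, C.~Gallicchio and D.~Bacciu. Port-Hamiltonian architectural bias for long-range propagation in deep graph networks. \emph{ICLR}, 2025. arXiv:2405.17163.
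\bibitem[Kiani et~al.(2024)]{kiani} B.~T. Kiani, L.~Fesser and M.~Weber. Unitary convolutions for learning on graphs and groups. arXiv:2410.05499, 2024.
\bibitem[Mandelstam and Tamm(1945)]{mandelstam} L.~Mandelstam and I.~Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. \emph{J. Phys. USSR} 9, 1945.
\bibitem[Maruskin et~al.(2007)]{maruskin} J.~M. Maruskin, D.~J. Scheeres and A.~M. Bloch. Dynamics of symplectic subvolumes. arXiv:0709.1282, 2007.
\bibitem[Nagar et~al.(2026)]{nagar} E.~Nagar, Y.-W.~E. Lin and R.~Levie. Beyond oversquashing: understanding signal propagation in GNNs via observables. arXiv:2605.13383, 2026.
\bibitem[Nasz\'odi et~al.(2020)]{nnr} M.~Nasz\'odi, F.~Nazarov and D.~Ryabogin. Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.} 142, 2020. arXiv:1705.01867.
\bibitem[Shi et~al.(2026)]{shi} D.~Shi et al. S$^3$GNN: efficient global mixing and local message passing for long-range graph learning. \emph{ICML}, 2026. arXiv:2605.23467.
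\bibitem[Welch(1974)]{welch} L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.
\end{thebibliography}

\appendix
\section{Additional Details of the Framework}

\subsection{Discretization}\label{ap:disc}
With a linear aggregation and block-diagonal weights, $H=H_p(\bp)+H_q(\bq)$. The Symplectic Euler layer of \citet{heilig} is
\begin{equation}\label{eq:euler}
\bp^{(\ell+1)}=\bp^{(\ell)}-\epsilon\nabla H_q(\bq^{(\ell)}),\qquad
\bq^{(\ell+1)}=\bq^{(\ell)}+\epsilon\nabla H_p(\bp^{(\ell+1)}).
\end{equation}
Each half-step is a diffeomorphism whose Jacobian is a shear by a symmetric matrix, so it is symplectic for every $\epsilon$. Hence \eqref{eq:fac} and \eqref{eq:recip} hold with layer indices as times. The lower bounds of Theorems~\ref{th:mean} and~\ref{th:tail} therefore hold for every $\mu$ on $\{0,\dots,L\}$. For example, taking $\mu$ uniform and removing the diagonal terms gives
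\[
\frac{2}{(L+1)^2}\sum_{0\le k<\ell\le L}\left\|\frac{\partial\bx_u^{(\ell)}}{\partial\bx_u^{(k)}}\right\|^2\ \ge\ \frac1n-\frac1{L+1}.
\]
Discrete layers do not conserve energy exactly, so orbits may escape. Up to a null set, this is the only obstruction to the second statement in \eqref{eq:limsup}.

\begin{theorem}\label{th:disc}
Consider \eqref{eq:euler} with shared weights, any $C^1$ activation and any step size. For almost every input, either $|\by^{(\ell)}|\to\infty$, or $\limsup_{\ell\to\infty}\|\partial\bx_u^{(\ell)}/\partial\bx_u^{(0)}\|\ge1$ for every node $u$.
\end{theorem}

The proof is in Appendix~\ref{ap:discproof}.

\subsection{Uniform Friction}\label{ap:fric}
Add $-\gamma\bp_u+F_u(t)$ to the momentum equation of each node, with $\gamma$ constant. Let $\Pi$ be the projection onto the momenta. Then $\partial_t\Psi=(\cJ\nabla^2H-\gamma\Pi)\Psi$. Since $\Pi\cJ+\cJ\Pi=\cJ$, we get $\partial_t(\Psi^\top\cJ\Psi)=-\gamma\,\Psi^\top\cJ\Psi$. Hence $e^{\gamma(t-s)/2}\Psi(t,s)$ is symplectic and satisfies \eqref{eq:fac} and \eqref{eq:recip}. The lower bounds of Theorems~\ref{th:mean} and~\ref{th:tail}, and inequality \eqref{eq:cross}, hold with this matrix in place of $\Psi(t,s)$.

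\section{Proofs of the Theoretical Statements}

\subsection{Proof of Theorem~\ref{th:point}}\label{ap:point}
\begin{proof}
Put $s=T-t$ and $\bB=\Psi(T,s)\bP_u^\top$. We first show that
\begin{equation}\label{eq:angle}
|\Psi_{uu}(T,s)a|\ge\cos(Qt/2)\,|\bB a|\qquad\text{for every unit vector }a\in\R^d .
\end{equation}
Let $\bS(\tau)$ be the Hessian of $H$ at time $s+\tau$, and let $\bO(\tau)=\exp(\tau Q\cJ/2)$. The matrix $\bO(\tau)$ is orthogonal, commutes with $\cJ$, and acts on each node separately. The nonzero vector $\xi(\tau)=\bO(\tau)^\top\Psi(s+\tau,s)\bP_u^\top a$ satisfies
\[
\dot\xi=\bO^\top\cJ\big(\bS-\tfrac Q2\bI\big)\bO\,\xi,\qquad\text{so}\qquad|\dot\xi|\le\tfrac Q2|\xi| .
\]
The curve $\xi/|\xi|$ on the unit sphere therefore has speed at most $Q/2$. The angle between $\xi(t)$ and $\xi(0)=\bP_u^\top a$ is at most $Qt/2\le\pi/2$. Thus
\[
|\Psi_{uu}(T,s)a|=|\bP_u\xi(t)|\ge\langle\xi(t),\xi(0)\rangle\ge\cos(Qt/2)\,|\xi(t)|=\cos(Qt/2)\,|\bB a| .
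\]

Next, symplecticity gives $\bB^\top\cJ\bB=\bJ$. Let $X$ be the span of the right singular vectors of $\bB$ with singular value below $1$. If $\dim X>d/2$, there is a unit vector $a\in X\cap\bJ^{-1}X$, and then
\[
1=\langle\bJ a,\bB^\top\cJ\bB a\rangle\le|\bB\bJ a|\,|\bB a|<1 .
\]
So $\dim X^\perp\ge d/2$, and $|\bB a|\ge|a|$ on $X^\perp$. The claim follows from \eqref{eq:angle} and the min--max principle.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mean}}\label{ap:mean}
\begin{lemma}\label{lem:rank}
Let $(\bR,\bC)$ be a bounded random pair of real matrices of sizes $d\times m$ and $m\times d$, and let $(\bR',\bC')$ be an independent copy. Then
\[
\E\,\|\bR\bC'\|_F^2\ \ge\ \frac1m\big(\E\tr(\bR\bC)\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $\bF=\E\,\bR^\top\bR$ and $\bG=\E\,\bC\bC^\top$. By independence, the left side is $\tr(\bF\bG)$. For $\eta>0$ put $\bF_\eta=\bF+\eta\bI$. The Cauchy--Schwarz inequality gives
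\[
\big(\E\tr(\bR\bC)\big)^2\le\E\|\bR\bF_\eta^{-1/2}\|_F^2\;\E\|\bF_\eta^{1/2}\bC\|_F^2
=\tr(\bF\bF_\eta^{-1})\,\tr(\bF_\eta\bG)\le m\tr(\bF_\eta\bG).
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Apply Lemma~\ref{lem:rank} with $m=nd$ to $(\bR_u(t),\bC_u(t))$, where $t\sim\mu$. By \eqref{eq:fac}, $\bR_u(t)\bC_u(t)=\bI_d$ and $\bR_u(t)\bC_u(s)=\Psi_{uu}(t,s)$. Hence
\[
\E\,\|\Psi_{uu}(t,s)\|_F^2\ge\frac{d^2}{nd}=\frac dn .
\]
A $d\times d$ matrix satisfies $\|\cdot\|_F^2\le d\|\cdot\|^2$. For uniform $\mu$, the regions $s<t$ and $s>t$ contribute equally by \eqref{eq:recip}, which gives \eqref{eq:mean}.
\end{proof}

The equality case in Section~\ref{sec:tree} used the following form of the theorem of \citet{duarte}.

\begin{lemma}\label{lem:tree}
Consider a tree with $k$ nodes and root $u$, and a probability measure $\nu$ on $\R$ whose support has exactly $k$ points. Some real symmetric matrix supported on the edges and the diagonal has spectral measure $\nu$ at $u$.
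\end{lemma}
\begin{proof}
We use induction, the case $k=1$ being clear. The function $f(z)=\int(z-\lambda)^{-1}\dd\nu(\lambda)$ has negative derivative on the real line away from its poles. Its zeros $z_1,\dots,z_{k-1}$ lie one between each two consecutive poles. Since $zf(z)\to1$ at infinity,
\[
\frac1{f(z)}=z-a-\sum_{j=1}^{k-1}\frac{c_j}{z-z_j},\qquad a\in\R,\quad c_j=-\frac1{f'(z_j)}>0 .
\]
Partition $\{1,\dots,k-1\}$ into sets $I_v$, one for each child $v$ of $u$, with $|I_v|$ equal to the size of the subtree at $v$. Put $A_{uu}=a$ and $A_{uv}=A_{vu}=(\sum_{j\in I_v}c_j)^{1/2}$. On the subtree at $v$, apply the induction hypothesis to the measure $A_{uv}^{-2}\sum_{j\in I_v}c_j\delta_{z_j}$. The Schur complement formula then gives $[(z\bI-\bA)^{-1}]_{uu}=f(z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tail}}\label{ap:tail}
We use the theorem of \citet{nnr}, which reads as follows. There is an absolute constant $C_0\ge1$ such that, for every convex body $\mathcal K\subset\R^k$ with center of mass at the origin and every $\varepsilon\in(0,\frac12)$, some convex polytope $\mathcal P$ with at most $C_0^k\varepsilon^{-(k-1)/2}$ vertices satisfies $(1-\varepsilon)\mathcal K\subset\mathcal P\subset\mathcal K$. Put
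\[
m(\delta)=(3C_0^4/\delta)^{(n-1)d/2}.
\]

\begin{lemma}\label{lem:pack}
Let $\delta\in(0,1)$. If times $t_1,\dots,t_m$ satisfy $\|\Psi_{uu}(t_i,t_j)\|\le1-\delta$ for all $i\ne j$, then $m\le m(\delta)$.
\end{lemma}
\begin{proof}
Assume $m\ge2$. Fix a subspace $X\subset\R^{nd}$ of dimension $(n-1)d+1$. The matrix $\bC_u(t_j)$ has rank $d$, so there is a unit vector $a_j\in\R^d$ with $\xi_j:=\bC_u(t_j)a_j\in X$. Define the linear functionals $f_i(\xi)=a_i^\top\bR_u(t_i)\xi$. By \eqref{eq:fac},
\[
f_i(\xi_i)=1,\qquad|f_i(\xi_j)|\le1-\delta\quad(i\ne j).
\]
The set $\mathcal K=\operatorname{conv}\{\pm\xi_1,\dots,\pm\xi_m\}$ is a symmetric convex body in its span, whose dimension is some $k\le(n-1)d+1$. We have $k\ge2$, since parallel $\xi_1,\xi_2$ would give $f_1(\xi_2)f_2(\xi_1)=1$. Take $\mathcal P$ as above with $\varepsilon=\delta/3$. As $k\le2(k-1)$, it has at most $(3C_0^4/\delta)^{(k-1)/2}\le m(\delta)$ vertices.

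For each vertex $z$ of $\mathcal P$, fix a representation $z=\sum_j\gamma_j(z)\xi_j$ with $\sum_j|\gamma_j(z)|\le1$. Then
\[
f_i(z)\le|\gamma_i(z)|+(1-\delta)(1-|\gamma_i(z)|)=1-\delta+\delta|\gamma_i(z)| .
\]
Since $(1-\delta/3)\xi_i\in\mathcal P$, some vertex $z$ has $f_i(z)\ge1-\delta/3$, and hence $|\gamma_i(z)|\ge2/3$. No vertex can do this for two indices $i$. So $m$ is at most the number of vertices.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $p$ be the probability in the theorem. Draw $t_1,\dots,t_M$ independently from $\mu$, and join distinct indices $i,j$ if $\|\Psi_{uu}(t_i,t_j)\|>1-\delta$. This relation is symmetric by \eqref{eq:recip}. By Lemma~\ref{lem:pack}, the resulting graph has independence number at most $m(\delta)$. By Tur\'an's theorem, its average degree is at least $M/m(\delta)-1$. The expected average degree is $(M-1)p$. Letting $M\to\infty$ gives $p\ge1/m(\delta)$, which is the claim with $c=1/(3C_0^4)$.
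\end{proof}

The construction in Section~\ref{sec:haar} used the following estimate, where $r=d/2$, $N=nr$ and $n\ge2$.

\begin{lemma}\label{lem:haar}
A Haar-distributed $\bU\in U(N)$ satisfies $\PP(\|\bU_{uu}\|>1-\delta)\le\frac18\,16^N\delta^{N-2r+1}$ for all $\delta\in(0,1)$.
\end{lemma}
\begin{proof}
On the unit sphere of $\CC^r$ use the pseudometric $\min_\theta|x-e^{\ii\theta}x'|$. A closed ball of radius $\eta\le1$ has normalized measure $(1-(1-\eta^2/2)^2)^{r-1}\ge(\eta^2/2)^{r-1}$. Taking $\eta=\sqrt\delta/2$ shows that a maximal $\sqrt\delta$-separated set has at most $(8/\delta)^{r-1}$ points. Fix such a set, and regard its points as vectors supported at node $u$.

If $\|\bU_{uu}\|>1-\delta$, some unit vector $x$ at node $u$ is such that the part of $\bU x$ outside $u$ has norm at most $\sqrt{2\delta}$. For some point $x'$ of the fixed set, the part of $\bU x'$ outside $u$ then has squared norm at most $(1+\sqrt2)^2\delta\le6\delta$. For fixed $x'$, this squared norm has the $\mathrm{Beta}(N-r,r)$ distribution. It is at most $6\delta$ with probability at most $\binom{N-1}{r-1}(6\delta)^{N-r}$. A union bound gives
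\[
\PP(\|\bU_{uu}\|>1-\delta)\le2^N(6\delta)^{N-r}(8/\delta)^{r-1}\le\tfrac18\,16^N\delta^{N-2r+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:rec}}\label{ap:rec}
The vector field is bounded and real analytic, so its flow $\phi_t$ is defined for all $t\in\R$ and is real analytic in time, input and weights. We display the input by writing $\Psi(t,s;\by)$. Since the weights are shared,
\begin{equation}\label{eq:shift}
\Psi(t+h,s+h;\by)=\Psi(t,s;\phi_h\by)\qquad\text{for all }t,s,h\in\R .
\end{equation}

\begin{lemma}\label{lem:gibbs}
The matrix $\Psi(t,s;\by)$ depends only on the class of $\by$ in $Y=\R^{nd}/\ker\bK$. The flow descends to $Y$ and preserves a probability measure $\rho$ that has the same null sets as Lebesgue measure on $Y$.
\end{lemma}
\begin{proof}
By \eqref{eq:K}, $H$ and the vector field are invariant under translation by $\ker\bK$. Thus $\phi_t(\by+\xi)=\phi_t(\by)+\xi$ for $\xi\in\ker\bK$. It follows that $\Psi$ and the flow descend to $Y$, and that $\Psi$ is the identity on $\ker\bK$. As $\det\Psi=1$, the induced linear map on $Y$ also has determinant $1$. So the flow on $Y$ preserves Lebesgue measure, and it preserves $H$. Since $\log\cosh z\ge|z|-\log2$ and $\bK$ is injective on $Y$, the function $e^{-H}$ is integrable on $Y$. Normalize it to obtain $\rho$. (If $\bK=0$, then $Y$ is a point and $\rho$ is the unit mass.)
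\end{proof}

Null subsets of $Y$ have null preimages in $\R^{nd}$, so we may work on $(Y,\rho)$.

\begin{proof}[Proof of the theorem]
Fix an ordered pair of nodes $u,v$.

\emph{Step 1: boundedness does not depend on the starting time.} Let
\[
B=\Big\{\by:\ \sup_{t\ge0}\|\Psi_{uv}(t,0;\by)\|<\infty\Big\},\qquad
B'=\{\by\in B:\ \phi_s\by\notin B\text{ for some }s\in\mathbb Q\}.
\]
Both sets are Borel. Fix $\by$. By \eqref{eq:fac} and \eqref{eq:shift}, $\phi_s\by\in B$ exactly when the columns of $\bC_v(s)$ lie in the linear subspace
\[
\Big\{\xi\in\R^{nd}:\ \sup_{t\ge0}|\bR_u(t)\xi|<\infty\Big\},
\]
which does not depend on $s$. Since $\bC_v(s)$ is analytic in $s$, the set $\{s\in\R:\phi_s\by\in B\}$ is either $\R$ or discrete. So the orbit of a point of $B\setminus B'$ stays in $B$, while every orbit is in $B'$ at only countably many times. Invariance and Fubini's theorem give
\[
\rho(B')=\int_Y\int_0^1\mathbf 1_{B'}(\phi_s\by)\dd s\dd\rho(\by)=0 .
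\]

\emph{Step 2: a bounded sensitivity returns.} For a rational $\tau\ge0$ and an integer $M>\tau$, let $E_{\tau,M}$ be the closed set of $\by$ that satisfy both of the following:
\begin{align}
&\|\Psi_{vu}(t,0;\by)\|\le M\ \text{ for all }t\ge0,\quad\text{and}\quad\|\Psi_{uv}(t,\tau;\by)\|\le M\ \text{ for all }t\ge\tau;\label{eq:E1}\\
&\|\Psi_{vu}(t,0;\by)-\Psi_{vu}(\tau,0;\by)\|\ge1/M\ \text{ for all }t\ge M.\label{eq:E2}
\end{align}
We claim that $\rho(E_{\tau,M})=0$. Otherwise, the Poincar\'e recurrence theorem for the map $\phi_M$ gives a point $\by$ and positive multiples $t_1<t_2<\cdots$ of $M$ with $\by_j:=\phi_{t_j}\by\in E_{\tau,M}$ for all $j$. Along the orbit of $\by$, form the infinite block matrix
\[
\bG_{ij}=\Psi_{vu}(t_i+\tau,t_j;\by)=\bR_v(t_i+\tau)\,\bC_u(t_j).
\]
For $i\ge j$, equation \eqref{eq:shift} gives $\bG_{ij}=\Psi_{vu}(t_i-t_j+\tau,0;\by_j)$. For $i<j$, equations \eqref{eq:recip} and \eqref{eq:shift} give $\|\bG_{ij}\|=\|\Psi_{uv}(t_j-t_i,\tau;\by_i)\|$, where $t_j-t_i\ge M>\tau$. In both cases $\|\bG_{ij}\|\le M$ by \eqref{eq:E1}.

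Consider the space of all bounded sequences of the form $(\mathbf X\,\bC_u(t_j))_{j\ge1}$ with $\mathbf X\in\R^{d\times nd}$, under the supremum norm. It is finite-dimensional, and the rows of $\bG$ form a bounded sequence in it. Hence two rows, with indices $i>j$, are at distance less than $1/M$. Their entries in column $j$ satisfy
\[
\|\Psi_{vu}(t_i-t_j+\tau,0;\by_j)-\Psi_{vu}(\tau,0;\by_j)\|=\|\bG_{ij}-\bG_{jj}\|<1/M .
\]
This contradicts \eqref{eq:E2} for $\by_j$, and proves the claim.

\emph{Step 3: conclusion.} Discard $B'$ and all the sets $E_{\tau,M}$, for all ordered pairs of nodes. Their union is null. Let $\by$ be a remaining point for which $\Gamma_{uv}(t,0)$ is bounded, and let $\tau\ge0$ be rational. By Step~1, $\phi_\tau\by\in B$, so \eqref{eq:E1} holds for all large $M$. Therefore \eqref{eq:E2} fails for all large $M$. This means that $\Psi_{vu}(\tau,0)$ is a limit point of $\Psi_{vu}(t,0)$ as $t\to\infty$. The set of limit points is closed, so by continuity the same holds for every real $\tau\ge0$. This is (b).

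In case (a), both sides of the identity in \eqref{eq:limsup} are infinite. Otherwise (b) holds for $(u,v)$ and for $(v,u)$, which gives the identity. The last inequality is the case $u=v$, since $\Gamma_{uu}(0,0)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cross}}\label{ap:cross}
\begin{proof}[Proof of \eqref{eq:cross}]
Let $s$ be uniform on $[0,T)$, and let $t=(s+\tau)\bmod T$, which is also uniform. Let $\bU$ be the partial isometry in the polar decomposition of $\Psi_{vu}(t,s)$. It is a Borel function of $s$, with $\|\bU\|\le1$ and $\tr(\bU^\top\Psi_{vu}(t,s))=\|\Psi_{vu}(t,s)\|_*$. Apply Lemma~\ref{lem:rank} to the pair $(\bU^\top\bR_v(t),\bC_u(s))$. With $s'$ an independent copy of $s$, we obtain
\[
d\;\E\,\Gamma_{uv}(t,s')^2\ \ge\ \E\,\|\bU^\top\Psi_{vu}(t,s')\|_F^2\ \ge\ \frac1{nd}\big(\E\,\|\Psi_{vu}(t,s)\|_*\big)^2 .
\]
The pair $(t,s')$ is uniform on the square, and $\Gamma_{uv}$ is symmetric in its two times by \eqref{eq:recip}. So the left side is $d\,\mathcal M_{uv}(T)$. On the right, discard the non-negative contribution of $s\ge T-\tau$.
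\end{proof}

For both aggregations in (i) and (ii), $\bA$ has non-negative entries and is positive on the edges.

\begin{proof}[Proof of (i)]
The function $\|\Psi_{vu}(1,0;\by)\|_F^2$ is real analytic in $(\bW,\bV,\bb,\by)$. We check that it is not identically zero, even on block-diagonal weights. Take $\bW=\bV=\alpha\bI$, $\bb=0$ and $\by=0$. By \eqref{eq:walk}, the block is multiplication by $[e^{\ii\alpha^2(\bI+\bA)^2}]_{vu}$. The coefficient of $\alpha^{2n}$ in this entire function is $\ii^n[(\bI+\bA)^{2n}]_{vu}/n!$, which is nonzero because $\mathcal G$ is connected.

The zero set of a nonzero real analytic function is null. By Fubini's theorem, for almost all weights we have $\Psi_{vu}(1,0;\by)\ne0$ for almost every $\by$. Fix such weights. Theorem~\ref{th:rec} gives $\limsup_{t\to\infty}\Gamma_{uv}(t,0)\ge\|\Psi_{vu}(1,0)\|>0$ almost everywhere.

Next, the function $h(\by)=\min\{1,\|\Psi_{vu}(1,0;\by)\|_*/d\}$ is positive almost everywhere on $(Y,\rho)$. By Birkhoff's ergodic theorem, $\frac1T\int_0^{T-1}h(\phi_s\by)\dd s$ converges almost everywhere to the conditional expectation $\bar h$ of $h$ given the invariant sets. This is also positive almost everywhere. By \eqref{eq:shift} and \eqref{eq:cross} with $\tau=1$, we get $\liminf_{T\to\infty}\mathcal M_{uv}(T)\ge\bar h(\by)^2/n>0$.
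\end{proof}

\begin{proof}[Proof of (ii)]
By Theorem~\ref{th:mean} we may assume $u\ne v$. Let $k=\lceil\operatorname{dist}(u,v)/2\rceil$, and let $\bS(s)$ be the Hessian at time $s$. Conservation of energy bounds $\mathbf z$ in \eqref{eq:K} along the trajectory, so all entries of $\sigma'(\mathbf z)$ stay above a positive constant.

By \eqref{eq:K}, $\bS$ splits into a momentum part $\bS_p$ and a position part $\bS_q$, both with non-negative entries. Their entries vanish between nodes at distance greater than $2$. Between the first channels of two nodes at distance at most $2$, their entries are at least some $\kappa>0$ that is independent of $s$.

In the splitting into momenta and positions, each nonzero block of $(\cJ\bS)^k$ is, up to sign, an alternating product of $k$ factors $\bS_p,\bS_q$. No cancellation occurs in such a product, so $\|[(\cJ\bS(s))^k]_{vu}\|\ge\kappa^k$. Now expand the solution of $\partial_t\Psi=\cJ\bS\Psi$ in iterated integrals. The $(v,u)$ blocks of the terms of order less than $k$ vanish. Since $\bS$ and $\dot\bS$ are bounded,
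\[
\Psi_{vu}(s+\tau,s)=\frac{\tau^k}{k!}\big[(\cJ\bS(s))^k\big]_{vu}+O(\tau^{k+1})\qquad(\tau\to0),
\]
uniformly in $s\ge0$. Fix $\tau>0$ so small that $\|\Psi_{vu}(s+\tau,s)\|\ge(\kappa\tau)^k/(2\,k!)$ for all $s$, and apply \eqref{eq:cross}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:disc}}\label{ap:discproof}
\begin{proof}
Let $\phi$ be one layer, which is a volume-preserving diffeomorphism. For a node $u$ and an integer $M\ge2$, let
\[
E=\{\by:\ \|\Psi_{uu}(\ell,0;\by)\|\le1-1/M\ \text{ for all }\ell\ge M\}.
\]
Consider finitely many visits of one orbit to $E$, at times that are congruent modulo $M$. By weight sharing and \eqref{eq:recip}, these times satisfy the hypothesis of Lemma~\ref{lem:pack} with $\delta=1/M$. Hence every two-sided orbit visits $E$ at most $M\,m(1/M)$ times. For every ball $D\subset\R^{nd}$,
\[
\sum_{\ell\ge0}\vol(E\cap\phi^{-\ell}D)=\int_D\#\{\ell\ge0:\phi^{-\ell}\by\in E\}\dd\by\le M\,m(1/M)\vol(D)<\infty .
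\]
By the Borel--Cantelli lemma, almost every point of $E$ visits $D$ only finitely often. Taking balls of integer radius about the origin, almost every point of $E$ has $|\by^{(\ell)}|\to\infty$. Every input at which the limit superior is below $1$ for some node lies in one of the countably many sets $E$. This proves the theorem.
\end{proof}

\end{document}
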